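# Hidden Saddles at the Sharp Minima of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative of a training run that converges to a non-differentiable minimum of a ReLU network with hinge loss. Under a regularity condition, such a minimum carries a canonical symmetric matrix, its *hidden Hessian*. We show that this matrix determines every exponential growth rate of the derivative, independently of the step sizes and of the order of the data. Its trace is zero, so the derivative grows exponentially unless the matrix vanishes. It vanishes for one hidden layer. For deeper networks and almost all sample weights, it vanishes only under a degeneracy that we describe. For essentially every deep architecture we construct an open set of data on which the predictions converge to a limit independent of the initialization and the sample weights, while their derivatives with respect to both diverge exponentially.

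## 1 Introduction

Differentiating an entire training run is a standard way to tune hyperparameters, learn initializations and measure the influence of data points (Maclaurin et al., 2015; Finn et al., 2017; Hara et al., 2019). The resulting derivatives often explode, and this is commonly attributed to unstable training (Metz et al., 2021). For smooth objectives the explanation is sound. Near a nondegenerate minimum, small gradient steps contract, and the derivatives converge together with the iterates (Gilbert, 1992).

ReLU networks with hinge loss have no such minima. Laurent and von Brecht (2018) showed that their parameter space splits into cells on which the loss is a sum of multilinear forms, hence harmonic. A local minimum is therefore either flat or *sharp*, and at a sharp minimum the Hessian does not exist. Yet the iterates typically lie inside cells, so the derivative of training exists at every finite time. We ask what this derivative does as the run converges to a sharp minimum.

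A model in two variables suggests the answer. The function $|a|+|b|+ab$ has a strict local minimum at the origin, which attracts gradient descent with small decreasing steps $\eta_t$. In every quadrant the Hessian is that of the saddle $ab$. The derivative of the run therefore stretches the direction $(1,-1)$ by $\prod_t(1+\eta_t)$. The kinks confine the iterates, but the derivative sees only the saddle.

We show that multilinearity forces this picture. Call a critical point *regular* if its kinks are linearly independent and no data point has kinks in two different hidden layers. Averaging the Hessians of the surrounding cells, with weights that make their gradients cancel, gives a matrix $H$ that we call the hidden Hessian. We measure growth in the training time $\tau_t=\eta_0+\dots+\eta_{t-1}$.

**Main Result 1.** *If gradient descent or SGD converges to a regular point, the exponential growth rates of its derivative are exactly the eigenvalues of $-H$. They sum to zero.*

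Thus **the derivative explodes unless $H=0$**, however small the steps. Whether $H$ vanishes depends on the number $L$ of hidden layers.

**Main Result 2.** *Suppose the output weights are non-zero. If $L=1$ then $H=0$. If $L\ge2$ the top rate is at least $\|H\|/(L-1)$, and this constant is optimal. For almost all sample weights, $H$ vanishes at a regular critical point of locally constant rank only if the network is a linear model to second order there.*

The explosion occurs even when the outcome of training is completely insensitive to the quantities being varied.

**Main Result 3.** *Let $L\ge2$, and let the input and the first two hidden layers have width at least two. There is an open set of data sets and initializations on which the predictions converge to a limit that is locally independent of the initialization and the sample weights, while their derivatives with respect to both grow exponentially.*

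Several works study derivatives of optimization algorithms. Iutzeler et al. (2024) prove convergence for SGD on smooth strongly convex problems. Bolte et al. (2022) prove it for Lipschitz contractions and show that momentum can cause divergence. Our update map is discontinuous, and our divergence needs no momentum. Stewart and Anitescu (2010) show that differentiating a discretized discontinuous flow can give an error that persists as the step tends to zero. Li et al. (2026) study how changes of activation pattern affect the sensitivity of ReLU training, and Herrmann et al. (2022) relate negative Hessian eigenvalues to chaos empirically. To our knowledge, the long-time rates at a non-smooth minimum have not been determined before.

We use several known ideas. The restriction of $H$ to the smooth directions is the usual Hessian on an active manifold (Lewis, 2002). Geiger et al. (2019) discuss the stabilization of negative directions by kinks, and Bolte et al. (2023) study the cancellation of oscillating subgradients. Other borrowed arguments are credited where they occur. The appendix contains the proofs.

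## 2 Second-Order Structure of the Loss

Fix $0\le\alpha<1$, and put $\sigma(x)=\max(x,0)$ and $\sigma_\alpha(x)=\max(x,\alpha x)$. We consider the fully connected network
$$x^{(0)}=x\in\mathbb R^d,\qquad x^{(j)}=\sigma_\alpha\big(W^{(j)}x^{(j-1)}+b^{(j)}\big)\in\mathbb R^{d_j},\qquad f(x;\omega)=\langle v,x^{(L)}\rangle+c$$
with parameters $\omega\in\mathbb R^P$. Inputs $x_i$, labels $y_i=\pm1$ and weights $\mu_i>0$ define the loss
$$\mathcal L(\omega)=\sum_{i=1}^N\mu_i\ell_i(\omega),\qquad \ell_i(\omega)=\sigma\big(1-y_if(x_i;\omega)\big).$$

### 2.1 Averaging over Cells

A *gate* is a hidden neuron or the hinge. A *pattern* $u$ declares each gate on or off. Replacing each gate by multiplication with the corresponding slope turns $\ell_i$ into a polynomial $\ell_i^u$.

Let $U_i(\omega)$ be the set of patterns that agree with the sign of every non-zero gate input of the $i$th data point. Then $\ell_i(\omega)=\ell_i^u(\omega)$ for $u\in U_i(\omega)$, and $U_i(\omega')\subset U_i(\omega)$ for $\omega'$ near $\omega$. Let $\mathcal N$ be the set of parameters at which some gate input of some data point vanishes.

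We use two facts from Laurent and von Brecht (2018, Lemma 1 and Theorem 1). The set $\mathcal N$ is closed and has measure zero. Each $\ell_i^u$ is affine in the parameters of any one layer, so $D^2\ell_i^u$ has zero diagonal blocks.

**Definition 1.** A *balance* at $\omega$ is a family of probability vectors $\theta_i$ on the sets $U_i(\omega)$ such that
$$\Lambda=\sum_i\sum_u\mu_i\theta_{iu}\,\ell_i^u\quad\text{satisfies}\quad\nabla\Lambda(\omega)=0.\tag{1}$$
The point is *critical* if it has a balance, and $H=D^2\Lambda(\omega)$ is then a *hidden Hessian*. A critical point is *determinate* if all balances give the same $H$.

Every local minimum is critical, because zero lies in the convex hull of the limiting gradients there. We write $\lambda_1\le\dots\le\lambda_P$ for the eigenvalues of $H$ and put $\kappa=-\lambda_1$.

A *kink* is a pair consisting of a data point with $y_if(x_i;\omega)\le1$ and a gate whose input vanishes for that point. Consider the condition

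**(R1)** No data point has kinks in two different hidden layers.

For a data point with $y_if(x_i;\omega)\le1$, let $\varphi_i=\ell_i^u$, where $u\in U_i(\omega)$ has the hinge on and all kinked neurons off. The *jump* of a kink at a neuron is the change in this polynomial when that neuron is switched on. The jump of a kink at the hinge is $\varphi_i$ itself. List the jumps that are not identically zero as $\psi_1,\dots,\psi_m$. They all vanish at $\omega$. We call $\omega$ *regular* if (R1) holds and

**(R2)** The gradients $\nabla\psi_a(\omega)$ are linearly independent.

Condition (R2) is mild. By parametric transversality, for almost all inputs it holds wherever the jumps of each single data point have independent gradients with respect to that point's input.

Near a regular point, $M=\{\psi=0\}$ is a manifold. Let $T$ be its tangent space at $\omega$, and let $I=\{i:\ell_i(\omega)>0\}$ index the unsolved data points.

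**Lemma 1.** *A regular critical point is determinate. The restriction of $\mathcal L$ to $M$ is smooth near $\omega$ and has Hessian $H|_T$ at $\omega$. In particular, $H$ is positive semidefinite on $T$ at a regular local minimum.*

### 2.2 Shallow and Deep Minima

On the whole parameter space, a non-zero hidden Hessian is never semidefinite.

**Theorem 1 (Hidden Saddles).** *Every hidden Hessian has trace zero. If all output weights $v_k$ are non-zero, then the following hold.*

1. *If $L=1$ then $H=0$. In particular, the point is determinate.*
2. *If $L=2$ then the spectrum of $H$ is symmetric about zero.*
3. *If $L\ge2$ then $\kappa\ge\|H\|/(L-1)$, and $H$ has at least $\operatorname{rank}(H)/L$ negative eigenvalues.*

To decide when $H$ vanishes, consider the family $\mathcal F=\{\varphi_i:i\in I\}\cup\{\psi_1,\dots,\psi_m\}$ at a regular point. Its *rank* $r\ge m$ is the dimension of the span of its gradients. The difference $r-m$ counts the directions that change the individual losses while preserving all kinks.

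We say that the network is *linear to second order* at $\omega$ if every linear relation among the gradients of $\mathcal F$ also holds among the Hessians. When the rank is locally constant, this means that the manifold parametrized by $\mathcal F$ has zero second fundamental form at that point.

**Theorem 2 (Generic Weights).** *Fix any inputs and labels. For almost every $\mu\in(0,\infty)^N$, the following hold at every regular critical point.*

1. *The rank of $H$ is at least $r-m$.*
2. *If the Hessians of $\mathcal F$ span more than $P$ dimensions, then $H\ne0$.*
3. *If $\mathcal F$ has constant rank near the point, then $H=0$ if and only if the network is linear to second order there.*

To interpret part 2, take $L=2$ and $d=d_1=d_2=n$, so that $P\approx2n^2$. Up to sign and the factors $v_k$, the Hessian of an unsolved point contains the tensor product of its input with its two vectors of slopes. These tensors live in dimension $n^3$, and $P+1$ independent ones suffice.

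## 3 Sensitivity Analysis

A *run* is a sequence
$$\omega_{t+1}=\omega_t-\eta_t\sum_i\xi_{it}\,\mu_i\nabla\ell_i(\omega_t),\qquad\omega_t\notin\mathcal N.\tag{2}$$
Here $\xi_{it}=N/|B_t|$ if $i$ belongs to the batch $B_t$, and $\xi_{it}=0$ otherwise. With steps and batches held fixed, the derivative of $\omega_t$ with respect to $\omega_0$ is
$$J_t=(\mathrm{Id}-\eta_{t-1}G_{t-1})\cdots(\mathrm{Id}-\eta_0G_0),\qquad G_t=\sum_i\xi_{it}\,\mu_iD^2\ell_i(\omega_t).$$
This is a classical derivative, and it is what automatic differentiation returns.

The run is *nonsingular* if every factor is invertible. On a compact set, small steps are local diffeomorphisms off $\mathcal N$, so they pull null sets back to null sets. Almost every $\omega_0$ then gives a nonsingular run for as long as the iterates stay in that set.

Harmonicity constrains every run, whether or not it converges.

**Lemma 2.** *If $\|G_s\|\le B$ and $\eta_sB\le1/2$ for $s<t$, then $|\log\det J_t|\le PB^2\sum_{s<t}\eta_s^2$.*

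With square-summable steps, the derivative can therefore contract one direction only by expanding another. We now compute the rates.

The *discrepancy* of a run is the supremum of $|\sum_{s\le q<t}\eta_q(\xi_{iq}-1)|$ over all $i$ and all $s\le t$ with $\tau_t-\tau_s\le2$. A run is *fair* if $\eta_t\to0$, $\tau_t\to\infty$, and the discrepancy of its tails tends to zero. Full batches have no discrepancy. For independent uniform batches and $\sum\eta_t^2<\infty$, the last condition holds almost surely by martingale convergence.

A finite or infinite run is *$\delta$-close* to $\omega^*$ if its steps, its discrepancy and all distances $|\omega_t-\omega^*|$ are at most $\delta$. This notion includes constant steps.

**Theorem 3 (Exact Growth Rates).** *Let $\omega^*$ be determinate, and let $s_1\ge\dots\ge s_P$ denote singular values. For every $\varepsilon>0$ there are $\delta,\tau_*>0$ such that every $\delta$-close run satisfies*
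$$\Big|\frac{\log s_j(J_t)}{\tau_t}+\lambda_j\Big|\le\varepsilon\qquad\text{for all } j\text{ whenever }\tau_t\ge\tau_*.$$
*In particular, $\tau_t^{-1}\log s_j(J_t)\to-\lambda_j$ for every fair nonsingular run that converges to $\omega^*$.*

Suppose the output weights of $\omega^*$ are non-zero. For $L=1$ all rates vanish, with no regularity assumption. For $L\ge2$ and a regular minimum, the eigenvalues of $H|_T$ are the contraction rates of gradient flow along $M$. By Theorem 1, **the derivative explodes at a rate of at least $1/(L-1)$ times the fastest contraction rate.**

The growth reaches the quantities computed in applications.

**Corollary 1.** *Let $\omega^*$ be determinate with $H\neq0$, and let $E$ be the eigenspace of $\lambda_1$. Given $\varepsilon>0$, each of the following holds for all $\delta$-close runs and all $\tau_t\ge\tau_*$, with suitable $\delta,\tau_*>0$.*

1. *If $F$ is smooth near $\omega^*$ and $\nabla F(\omega^*)\not\perp E$, then $|\nabla_{\omega_0}F(\omega_t)|\ge e^{(\kappa-\varepsilon)\tau_t}$.*
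2. *If no gate input of $x_i$ vanishes at $\omega^*$ and $\nabla\ell_i(\omega^*)\not\perp E$, then $\partial\omega_t/\partial\mu_i$ has norm at least $e^{(\kappa-\varepsilon)\tau_t}$ and makes an angle of at most $\varepsilon$ with $E$.*

The map $\omega_0\mapsto\omega_t$ stays bounded despite this growth because it breaks into small pieces. The *history* of a run is the list of the patterns of all data points at all steps.

**Theorem 4 (Activation Histories).** *Let $\omega^*$ be determinate, and put $h=\frac12\sum_j|\lambda_j|$. For every $\varepsilon>0$ there are $\delta,C>0$ with the following property. Fix steps, batches and a history up to step $t$. The initializations whose runs have this history and are $\delta$-close up to step $t$ form a set of volume at most $Ce^{-(h-\varepsilon)\tau_t}$.*

If $H\ne0$, a set of $\delta$-close runs of positive volume therefore produces exponentially many histories.

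## 4 Stable Minima with Unstable Derivatives

So far we have assumed that the run stays near a determinate point. We now construct examples in which this is proved. Write $\mathbf f(\omega)=(f(x_i;\omega))_{i\le N}$ for the vector of predictions.

**Theorem 5 (Convergence with Divergent Derivatives).** *Let $L\ge2$ and $d,d_1,d_2\ge2$. For some $N$ and some labels there is a non-empty open set of data $(x_i,\mu_i)_{i\le N}$ for which the loss has a regular local minimum $\omega^*$ with $\kappa>0$. The point $\omega^*$ does not depend on $\mu$.*

*Fix such data and $\varepsilon\in(0,1)$. There are $\delta_0,\tau_*>0$ with the following property. Use independent uniform batches, and steps with $\sum\eta_t=\infty$ and $\sum\eta_t^2\le\delta_0$. For almost every $\omega_0$ with $|\omega_0-\omega^*|^2\le\delta_0$, with probability at least $1-\varepsilon$,*

1. *the run converges to a local minimum and $\mathbf f(\omega_t)\to\mathbf f(\omega^*)$;*
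2. *both $\partial\mathbf f(\omega_t)/\partial\omega_0$ and $\partial\mathbf f(\omega_t)/\partial\mu$ have norm at least $e^{(\kappa-\varepsilon)\tau_t}$ whenever $\tau_t\ge\tau_*$.*

Full batches are included, and for them the conclusions are deterministic. A schedule may also begin with about $\delta_0/(2\eta^2)$ steps of a small constant size $\eta$. The derivatives then reach $e^{c/\eta}$, with $c>0$ independent of $\eta$.

The same construction shows that the dependence on depth in Theorem 1 is exact.

**Theorem 6 (Optimal Constant).** *Let $L\ge2$, and let the input and all hidden layers have width at least $L$. There are data sets and regular local minima with non-zero output weights and $H\ne0$ for which $\|H\|/\kappa$ is arbitrarily close to $L-1$.*

## 5 Conclusion

A regular sharp minimum has a well-defined second-order structure, which is either zero or a saddle. The kinks hide the saddle from the iterates, while the derivative of training grows at exactly the saddle's rates. An exploding derivative therefore need not indicate unstable training, and smaller steps do not remove it.

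Our results concern the binary hinge loss, without momentum or weight decay. We do not determine the rates at critical points that are not determinate. Such points can arise when one data point has kinks in two hidden layers, because (1) need not fix how often both neurons are on together. Lemma 2 and Theorem 1 still apply there.

# Appendix: Proofs of Lemmas and Theorems

Auxiliary lemmas and equations are numbered from 100.

## Proofs for Section 2: Second-Order Structure of the Loss

**Proof of Lemma 1.** No path through the network meets two neurons of the same layer. Under (R1), the effects of switching on several kinked neurons of one data point therefore add. If the hinge is off, then $\ell_i^u=0$. Hence, for any probability vectors $\theta_i$ on the sets $U_i(\omega)$, the polynomial in (1) has the form
$$\Lambda=\sum_{i\in I}\mu_i\varphi_i+\sum_{a=1}^mp_a\psi_a\tag{100}$$
with scalars $p_a$. By (R2), the equation $\nabla\Lambda(\omega)=0$ determines $p$, and so it determines $H$.

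At each point near $\omega$, the loss agrees with a polynomial of the form (100). All these polynomials coincide on $M$, so $\mathcal L=\Lambda$ on $M$ near $\omega$. Since $\nabla\Lambda(\omega)=0$, the Hessian of this restriction is $H|_T$. ∎

**Proof of Theorem 1.** Each $D^2\ell_i^u$ has zero diagonal blocks with respect to the layers. The same holds for $H$, so its trace is zero.

Let $w_k$ collect the incoming weights and the bias of the $k$th neuron of layer $L$. Then
$$\Lambda=\text{const}+\text{const}\cdot c+\sum_kv_k\langle w_k,a_k\rangle,$$
where $a_k$ depends only on the earlier layers. The equation $\nabla_{w_k}\Lambda=v_ka_k=0$ gives $a_k=0$ at $\omega$. Thus all second derivatives within layer $L$ and the output layer, taken together, vanish at $\omega$. Merging these two layers leaves $L$ groups of parameters with zero diagonal blocks. This proves part 1.

The rest is Hoffman's (1970) eigenvalue bound and its inertial version, and we follow the proof of Elphick and Wocjan (2017). Let $Q$ multiply the $j$th group by $\zeta^j$, where $\zeta$ is a primitive $L$th root of unity. The sum $\sum_{q=0}^{L-1}Q^qHQ^{-q}$ is $L$ times the block diagonal part of $H$, which is zero. Therefore
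$$H=\sum_{q=1}^{L-1}Q^q(-H)Q^{-q}.$$
For $L=2$ this says that $H$ and $-H$ are similar. In general, the largest eigenvalue and the number of positive eigenvalues are both subadditive on Hermitian matrices. So $\lambda_P\le(L-1)\kappa$, and $H$ has at most $L-1$ times as many positive eigenvalues as negative ones. ∎

**Proof of Theorem 2.** We use Sard's theorem in the manner of Spingarn and Rockafellar (1979). The family $\mathcal F$ depends only on the signs of the gate inputs, so there are finitely many such families. Fix one, take $\Lambda$ as in (100), and put
$$Z=\{(\mu,\omega,p):\psi(\omega)=0,\ \nabla\Lambda(\omega)=0\},\qquad Z_0=Z\cap\{D^2\Lambda(\omega)=0\}.$$
Both sets are semialgebraic, so each is a finite union of smooth manifolds (Bochnak et al., 1998). Discard the critical values of the projections of these manifolds to $\mu$. They form a null set.

Consider a regular critical point for a remaining $\mu$, and fix $i\in I$. The manifold in $Z$ through $(\mu,\omega,p)$ has a tangent vector $(e_i,\omega',p')$. Differentiating the equations of $Z$ gives $\omega'\in T$ and
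$$H\omega'+\nabla\varphi_i+\sum_ap_a'\nabla\psi_a=0.\tag{101}$$
Thus all gradients of $\mathcal F$ lie in the sum of the range of $H$ and the span of the $\nabla\psi_a$. This proves part 1.

If $H=0$, take the tangent vector in a manifold of $Z_0$. Then (101) holds, and also
$$D^3\Lambda[\omega']+D^2\varphi_i+\sum_ap_a'D^2\psi_a=0.\tag{102}$$
The Hessians of $\mathcal F$ then span at most $\dim T+m=P$ dimensions. This proves part 2.

Now suppose that $H=0$ and that the rank is locally constant. By part 1 the rank is $m$. By the constant rank theorem, $\Lambda=\Gamma\circ\psi$ near $\omega$ for a smooth function $\Gamma$. Since $D\psi$ is onto, the first and second derivatives of $\Gamma$ vanish at zero. Hence $D^3\Lambda$ is the pullback of $D^3\Gamma$ by $D\psi$, and $D^3\Lambda[\omega']=0$ for $\omega'\in T$.

By (101) and (102), each pair $(\nabla\varphi_i,D^2\varphi_i)$ is now a linear combination of the pairs $(\nabla\psi_a,D^2\psi_a)$. The $\nabla\psi_a$ are independent, so every relation among the gradients holds among the Hessians. Conversely, $\nabla\Lambda=0$ is one such relation, so linearity to second order gives $H=0$. ∎

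## Proofs for Section 3: Sensitivity Analysis

**Proof of Lemma 2.** The matrix $G_s$ is symmetric with trace zero. Apply the inequality $|\log(1-x)+x|\le x^2$, valid for $|x|\le1/2$, to the eigenvalues of $\eta_sG_s$ and sum. ∎

Theorem 3 rests on two lemmas. The first averages the Hessians over a bounded window of training time.

**Lemma 100 (Averaging).** *Let $\omega^*$ be determinate and $B,\varepsilon>0$. For small $\delta$, every $\delta$-close run satisfies*
$$\big\|(\mathrm{Id}-\eta_{t-1}\tilde G_{t-1})\cdots(\mathrm{Id}-\eta_s\tilde G_s)-e^{-(\tau_t-\tau_s)H}\big\|\le\varepsilon$$
*whenever $0\le\tau_t-\tau_s\le2$ and $\|\tilde G_q-G_q\|\le B\delta$ for all $q$. If no gate input of $x_i$ vanishes at $\omega^*$, the same holds with $G_q$ and $H$ replaced by*
$$\hat G_q=\begin{pmatrix}G_q&\xi_{iq}\nabla\ell_i(\omega_q)\\0&0\end{pmatrix},\qquad \hat H=\begin{pmatrix}H&\nabla\ell_i(\omega^*)\\0&0\end{pmatrix}.$$

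*Proof.* Suppose the claim fails along a sequence of windows with $\delta_n\to0$. Shift each window to start at time zero. We may assume that the lengths converge to some $S$. The matrices are bounded, so failure requires $S>0$.

For $\tau\in[\tau_q,\tau_{q+1})$, put $\theta^n_{iu}(\tau)=\xi_{iq}$ if $x_i$ has pattern $u$ at step $q$, and $\theta^n_{iu}(\tau)=0$ otherwise. Extend these functions by zero. They are bounded, and for large $n$ they vanish unless $u\in U_i(\omega^*)$. Along a subsequence they converge weak-$*$ in $L^\infty(0,S)$ to functions $\theta_{iu}\ge0$.

The discrepancy tends to zero, so $\sum_u\theta_{iu}=1$ almost everywhere. Summing (2) gives
$$\int_0^{\tau_q}\sum_{i,u}\mu_i\theta^n_{iu}(\tau)\nabla\ell_i^u(\omega^*)\,d\tau=\omega_0-\omega_q+O(\delta_n)=O(\delta_n).$$
Thus $\theta(\tau)$ is a balance at $\omega^*$ for almost every $\tau$.

The step function with values $\tilde G_q$ equals $\sum\mu_i\theta^n_{iu}D^2\ell_i^u(\omega^*)+O(\delta_n)$. By determinacy it converges weak-$*$ to the constant $H$. The linear interpolants of the partial products are uniformly Lipschitz, so a subsequence converges uniformly to some $X$. Passing to the limit in their recursion gives $X(\tau)=\mathrm{Id}-\int_0^\tau HX$. Hence $X(\tau)=e^{-\tau H}$, a contradiction.

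For the bordered matrices, the additional column converges weak-$*$ to $\nabla\ell_i(\omega^*)$, and the argument is unchanged. ∎

The second lemma is the classical invariant cone argument.

**Lemma 101 (Products).** *Let $A$ be invertible with spectral radius $\rho$. Let $E^+$ be the invariant subspace belonging to the eigenvalues of modulus $\rho$, and $E^-$ the complementary invariant subspace. Given $x\notin E^-$ and $\varepsilon>0$, there are $\delta,n_0$ such that, if $\|A_j-A\|\le\delta$, $|x'-x|\le\delta$ and $n\ge n_0$, then*
$$\|A_n\cdots A_1\|\le(\rho e^{\varepsilon})^n,\qquad|A_n\cdots A_1x'|\ge(\rho e^{-\varepsilon})^n,$$
*and $A_n\cdots A_1x'$ makes an angle of at most $\varepsilon$ with $E^+$.*

*Proof.* We may assume that $\varepsilon$ is small. Choose a norm on $E^+$ in which $A$ multiplies lengths by a factor between $\rho e^{-\varepsilon/4}$ and $\rho e^{\varepsilon/4}$. Choose one on $E^-$ in which the factor is at most $q\rho e^{-\varepsilon/4}$, with $q<1$. Their sum gives the upper bound.

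For $z=z^++z^-$, put $R(z)=|z^-|/|z^+|$. Suppose $R(z)\le R(x)+1$. One step multiplies $|z^+|$ by at least $\rho e^{-\varepsilon/4}-C\delta$, and replaces $R$ by at most $qR+C\delta$. For small $\delta$, the bound on $R$ is preserved and $|z^+|$ grows by at least $\rho e^{-\varepsilon/2}$ per step. After $n$ steps, $R\le q^n(R(x)+1)+C\delta/(1-q)$. ∎

**Proof of Theorem 3.** Cut the run up to step $t$ into $n$ windows of length between $1$ and $1+\delta$, followed by a remainder of length less than one. Then $\tau_t/(1+\delta)-1\le n\le\tau_t$.

By Lemma 100, the product over each full window is arbitrarily close to $e^{-H}$ when $\delta$ is small. The product over the remainder is bounded, and so is its inverse.

The $j$th exterior power of $J_t$ has norm $s_1\cdots s_j$. That of $e^{-H}$ has spectral radius $e^{-\lambda_1-\dots-\lambda_j}$. Apply Lemma 101 to these exterior powers and divide consecutive estimates. This proves the first claim.

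A fair run converging to $\omega^*$ has a $\delta$-close tail for every $\delta$. If it is nonsingular, the earlier steps contribute a fixed invertible matrix, which does not affect the rates. ∎

**Proof of Corollary 1.** For part 1, the gradient is $J_t^{\mathsf T}\nabla F(\omega_t)$. Cut the windows backward from $t$, so that the remainder acts last. Apply Lemma 101 to the transposed products, with $A=e^{-H}$, $E^+=E$ and $x=\nabla F(\omega^*)$.

For part 2, the vector $(\partial\omega_t/\partial\mu_i,1)$ starts at $(0,1)$ and evolves by the matrices $\mathrm{Id}-\eta_t\hat G_t$. The matrix $e^{-\hat H}$ has spectral radius $e^\kappa$, with $E^+=E\times\{0\}$. Choose $e\in E$ with $g=\langle e,\nabla\ell_i(\omega^*)\rangle\ne0$. Then $(e,-g/\kappa)$ is a left eigenvector of $\hat H$ for $-\kappa$ that does not annihilate $(0,1)$. Hence $(0,1)\notin E^-$.

Lemma 101 gives the claim at the end of each full window. The product over the remainder is close to $e^{-\tau\hat H}$ for some $\tau\in[0,1]$, and this matrix preserves $E^+$. ∎

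**Proof of Theorem 4.** We may assume $H\ne0$. Let $V$ be the sum of the negative eigenspaces of $H$, and put $A=e^{-H}$. Since the trace is zero, $\det(A|_V)=e^h$.

Two runs with the same history use the same polynomial map at every step. Their difference therefore evolves by matrices $\mathrm{Id}-\eta_q\tilde G_q$, where $\tilde G_q$ averages a polynomial Hessian along the segment between the iterates. In particular $\tilde G_q=G_q+O(\delta)$. By Lemma 100, each full window multiplies the difference by a matrix within $\varepsilon'$ of $A$, where $\varepsilon'$ is as small as we wish. Such matrices preserve the cone $|z_{V^\perp}|\le|z_V|$.

Take a slice, parallel to $V$, of the set in the theorem. Let $S_n$ be the projection to $V$ of its image after $n$ windows. Differences stay in the cone, so the run induces a bijection $g:S_n\to S_{n+1}$ with
$$|g(z)-g(z')-A(z-z')|\le2\varepsilon'|z-z'|.$$
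Since $A^{-1}$ contracts $V$, the map $A^{-1}g$ multiplies distances by at least $1-2\varepsilon'$. Therefore
$$\operatorname{vol}S_{n+1}\ge(1-2\varepsilon')^{P}e^h\operatorname{vol}S_n.$$
Every $S_n$ lies in a ball of radius $\delta$. This bounds the volume of the slice, and Fubini's theorem completes the proof. The argument adapts the volume lemma of Bowen and Ruelle (1975). ∎

## Proofs for Section 4: Stable Minima with Unstable Derivatives

We first show how to prescribe a hidden Hessian. Let $\mathcal U$ be a non-empty set of patterns of the hidden neurons. Freezing the network at $u\in\mathcal U$ gives an affine function of the input. Let $A_u(\omega)\in\mathbb R^{d+1}$ be its coefficient vector, and put $A=(A_u)_{u\in\mathcal U}$. Let $R_u$ be the open convex set of inputs whose hidden gate inputs at $\omega^*$ are non-zero and have pattern $u$.

**Lemma 102 (Realization).** *Suppose that $f(\cdot\,;\omega^*)$ takes both values $\pm1$ on every $R_u$, and that $DA$ has constant rank $m$ near $\omega^*$. Let $\Psi$ be a linear combination of the coordinates of $A$ with $\nabla\Psi(\omega^*)=0$. Then there is a data set for which $\omega^*$ is a regular local minimum with $H=D^2\Psi(\omega^*)$, and*
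$$\mathcal L=\mathrm{const}+\Psi+\sum_{a=1}^m|\psi_a|\quad\text{near }\omega^*.\tag{103}$$
*Moreover, $A$ is a smooth function of $\psi$ near $\omega^*$, and the gradients of the unsolved points span the row space of $DA$.*

*Proof.* The points of $R_u$ with $f=\pm1$ fill open pieces of two parallel hyperplanes, so their vectors $(x,1)$ span $\mathbb R^{d+1}$. As $u$ varies, the gradients $\nabla f(x;\omega^*)$ at such points therefore span the row space of $DA$. Choose $m$ of these points $x_a$ whose gradients form a basis. Give them labels $y_a=f(x_a;\omega^*)$ and weight $2$. With $\psi_a=1-y_af(x_a;\cdot)$, each contributes $\psi_a+|\psi_a|$ to the loss.

In each open set $R_u\cap\{|f|<1\}$, choose $d+1$ affinely independent points. Include each of them twice, once with each label. Near $\omega^*$, such a pair contributes a constant plus $(\mu^--\mu^+)f(x;\cdot)$, where $\mu^\pm>0$ are its weights. By choosing these differences we can obtain any linear combination of the coordinates of $A$. Choose the total to be $\Psi-\sum\psi_a$, up to a constant. This gives (103).

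The only kinks are the $m$ independent hinges, so $\omega^*$ is regular. Turning each of them on with probability $1/2$ gives a balance with $\Lambda=\mathrm{const}+\Psi$. By the constant rank theorem, $A$ is locally a smooth function of $\psi$. Hence $\Psi=\Psi(\omega^*)+O(|\psi|^2)$, and $\omega^*$ is a local minimum. ∎

**Lemma 103 (A Chain of Neurons).** *Let $2\le K\le L$ and $d,d_1,\dots,d_K\ge K$. There are $\omega^*,\mathcal U,\Psi$ as in Lemma 102, with non-zero output weights, such that a positive multiple of $D^2\Psi(\omega^*)$ is arbitrarily close to $(\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id}_K)\oplus0$.*

*Proof.* STEP 1: We build a base network. For $j\le K$, call the first neuron of layer $j$ a *switch*, and arrange that its input is the $j$th coordinate $z_j$ of the network input $z$.

Give all other neurons biases so large that they are on throughout the cube $[-5,5]^d$. Such a neuron can carry any linear combination of the previous layer, with its offset removed by the next bias. In layer $j<K$, use these neurons to carry $z_{j+1},\dots,z_K$ and, if $j\ge2$, the sum $\sum_{q<j}\sigma_\alpha(z_q)$. This takes at most $K-1$ neurons. In layer $K$, use one neuron to carry
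$$\sum_{q<K}\sigma_\alpha(z_q)-\frac{1+\alpha}{1-\alpha}z_K.$$
Add $2/(1-\alpha)$ times the output of the last switch, and carry the result through the remaining layers. Set all unused weights to zero. On the cube we obtain
$$f(z)=\sigma_\alpha(z_1)+\dots+\sigma_\alpha(z_{K-1})+|z_K|-3.$$

Let $\mathcal U$ consist of the $2^K$ settings of the switches, with all other neurons on. Taking $z_1,\dots,z_{K-1}$ small and $|z_K|\in\{1,9/2\}$ shows that every $R_u$ contains points with $f<-1$ and with $f>1$. This persists for nearby parameters.

STEP 2: We find a nonlinear relation among the coordinates of $A$. Let $\beta_1$ be the weight from $z_2$ to the first switch. For $j\ge2$, let $\beta_j$ be the weight from switch $j-1$ to switch $j$. With all switch slopes frozen at $\alpha$, let $a_j(z)$ be the input of switch $j$, let $a_j'=\partial a_j/\partial z_j$, and let $\gamma_j$ be the derivative of $f$ with respect to the output of switch $j$. At the base network, $\beta_j=0$, $a_j'=1$ and $\gamma_j>0$.

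The frozen output is affine in each switch slope. Its mixed derivative with respect to the slopes of the consecutive switches $p,\dots,q$, with the other slopes equal to $\alpha$, is
$$a_p(z)\,\beta_{p+1}\cdots\beta_q\,\gamma_q.$$
This derivative is a finite difference of frozen networks, so its coefficients are linear in $A$. The following are therefore linear combinations of the coordinates of $A$:
$$X_j=a_j'\gamma_j\ \ (j<K),\qquad Y_1=\beta_1\gamma_1,\qquad Y_j=a_{j-1}'\beta_j\gamma_j\ \ (2\le j\le K),\qquad Z=\beta_1\cdots\beta_K\gamma_K.$$
Near the base network they satisfy
$$Z=\Phi(X,Y),\qquad\text{where}\qquad\Phi(X,Y)=\frac{Y_1\cdots Y_K}{X_1\cdots X_{K-1}}.$$

STEP 3: Set every $\beta_j$ to a small $\varepsilon>0$. Then move the parameters by at most $\varepsilon^2$ to a point $\omega^*$ at which $DA$ has maximal rank and all output weights are non-zero. Such points form a dense open set, because $A$ is polynomial. Put
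$$\Psi=Z-D\Phi\big(X(\omega^*),Y(\omega^*)\big)\cdot(X,Y).$$
This is linear in $A$, and $\nabla\Psi(\omega^*)=0$ by the chain rule. Since $Y(\omega^*)=O(\varepsilon)$, the coefficients $D\Phi$ are $O(\varepsilon^{K-1})$. Listing the coordinates $\beta_1,\dots,\beta_K$ first gives
$$D^2\Psi(\omega^*)=\gamma_K\,\varepsilon^{K-2}\big((\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id}_K)\oplus0\big)+O(\varepsilon^{K-1}).\qquad∎$$

**Proof of Theorem 5.** STEP 1: We construct the open set of data. Lemmas 102 and 103 with $K=2$ give a regular local minimum with $H\ne0$. Perturb the inputs and weights slightly.

The hidden patterns of the data do not change. The new functions $\psi_a$ are smooth functions of the old ones, through a map that is $C^2$-close to the identity. They therefore vanish at a nearby regular point, again denoted $\omega^*$, whose choice does not involve $\mu$. Near this point, $\mathbf f$ is a smooth function of $\psi$, and
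$$\mathcal L=\Gamma(\psi)+\sum_a\frac{\mu_a}{2}|\psi_a|,\qquad|\partial_a\Gamma|\le\frac14,\qquad\frac{\mu_a}2\ge\frac34,\tag{104}$$
with $\Gamma$ smooth. Thus every nearby point of $M=\{\psi=0\}$ is a local minimum with predictions $\mathbf f(\omega^*)$.

The coefficients in (100) vary continuously, so $H$ remains non-zero and $\kappa>0$. The gradients of the unsolved points still span the $\nabla\psi_a$.

STEP 2: We prove convergence. Let $\pi$ be the nearest-point projection to $M$, and put $\rho(\omega)=|\omega-\pi(\omega)|$. Near $\omega^*$, both $\pi$ and $\rho^2$ are smooth, $|\psi|$ is comparable to $\rho$, and
$$\langle\nabla\psi_a(\omega),\omega-\pi(\omega)\rangle=\psi_a(\omega)+O(\rho^2).$$
By (104), $\langle\nabla\mathcal L,\nabla\rho^2\rangle\ge c\rho$ off $\mathcal N$, for some $c>0$.

Each $\nabla\ell_i$ is a bounded combination of the $\nabla\psi_a$, and $D\pi\,\nabla\psi_a$ vanishes on $M$. Write $\rho_t=\rho(\omega_t)$. As long as $\omega_t$ lies in a small ball of radius $\delta$ about $\omega^*$, we have
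$$\mathbb E[\rho_{t+1}^2\mid\text{past}]\le\rho_t^2-c\eta_t\rho_t+C\eta_t^2,\qquad|\pi(\omega_{t+1})-\pi(\omega_t)|\le C(\eta_t\rho_t+\eta_t^2).\tag{105}$$
For almost every $\omega_0$, the iterates avoid $\mathcal N$ until they leave the ball, since there are only countably many finite sequences of batches. Stopped at the exit time, the process
$$\rho_t^2+c\sum_{q<t}\eta_q\rho_q+C\sum_{q\ge t}\eta_q^2$$
is a non-negative supermartingale with initial value $O(\delta_0)$. It converges almost surely, and it stays below $\sqrt{\delta_0}$ with probability $1-O(\sqrt{\delta_0})$.

On this event, (105) gives $|\omega_t-\omega^*|=O(\delta_0^{1/4})$ up to and including the exit time. For small $\delta_0$ the run therefore never exits. Moreover $\sum\eta_t\rho_t<\infty$, so $\pi(\omega_t)$ converges. The sequence $\rho_t$ also converges, and its limit is zero because $\sum\eta_t=\infty$. This proves part 1.

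STEP 3: We prove that the derivatives diverge. By Kolmogorov's inequality, the discrepancy is at most $\delta$ with probability $1-O(\delta_0/\delta^2)$. For any given $\delta$ and small enough $\delta_0$, with probability at least $1-\varepsilon$ the run therefore satisfies part 1 and is $\delta$-close to $\omega^*$.

By Lemma 1, $H$ is positive semidefinite on $T$, while it is negative definite on $E$. Hence $E\cap T=\{0\}$. Since $\psi_a=1-y_af(x_a;\cdot)$, the map $D\mathbf f(\omega^*)$ is injective on $E$.

In particular, some $\nabla f(x_a;\omega^*)$ is not orthogonal to $E$. Part 1 of Corollary 1 then gives the bound for the initialization.

By Step 1, the gradient of some unsolved point $i$ is also not orthogonal to $E$. Apply part 2 of Corollary 1 with a sufficiently small value in place of $\varepsilon$. The vector $\partial\omega_t/\partial\mu_i$ lies close to $E$ in direction, so $D\mathbf f(\omega_t)$ shrinks it by at most a constant factor. Increasing $\tau_*$ absorbs this factor. ∎

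**Proof of Theorem 6.** Apply Lemmas 102 and 103 with $K=L$. The eigenvalues of $\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id}_L$ are $L-1$ and $-1$, so $\|H\|/\kappa$ can be made arbitrarily close to $L-1$. ∎
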